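\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\Rd}{\mathbb R}
\newcommand{\Cd}{\mathbb C}
\newcommand{\Zd}{\mathbb Z}
\newcommand{\Sp}{\mathbb S}
\newcommand{\Xc}{\mathcal X}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\MU}{\mathrm{MU}}
\DeclareMathOperator{\emb}{emb}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\cof}{cofib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Understanding the Bottleneck Size of Encoder-Decoder CNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An encoder-decoder convolutional neural network (CNN) can restore only what its bottleneck and skipped connections transmit. For a signal class with $\delta$ degrees of freedom per pixel, Whitney-type theorems place the required number of features per pixel between $\delta$ and $2\delta$, but they do not say where. Here we show that, for every piecewise linear shift-invariant class, this optimal rate equals a Borsuk--Ulam index in complex cobordism whenever either number exceeds $3\delta/2$. The constant $3/2$ is best possible. We also compute the rate for pixels that are defined up to a sign or a phase, although the corresponding embedding problems for a single pixel remain open. It is $2^{\lceil\log_2(m+1)\rceil}-1$ for $\RP^m$, and $4m-2\alpha(m)$ for $\CP^m$ with $m\ne3$, where $\alpha(m)$ is the binary digit sum. In particular, pooling can remove Whitney's factor of two on classes where every network without pooling must pay almost all of it.
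\end{abstract}

\section{Introduction}

Encoder-decoder CNNs such as the U-Net \cite{unet} are standard tools for segmentation, restoration and inverse problems. Their design begins with a choice of how many channels to keep at each resolution, and this choice is still made mostly by experiment.

Ye and Sung \cite{yesung} proposed a geometric basis for it. They regard the encoder as an embedding of the signal manifold and, from the Whitney embedding theorem, recommend a feature space of more than twice its dimension. They also give frame conditions for perfect reconstruction by networks without nonlinearities, extending \cite{framelets}.

However, Whitney's bound is a worst case over all manifolds of a given dimension. It does not tell us how many features a particular signal class needs. It also takes no account of pooling, which lets a network encode many pixels jointly. Joint encoding is what gives source coding its exact limits, so it is natural to ask whether it gives embedding an exact limit too.

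This work therefore studies the smallest number $R$ of features per pixel that permits perfect reconstruction by a ReLU encoder-decoder CNN. Our findings are as follows.
\begin{itemize}
\item For every polyhedral signal class of dimension $\delta$ per pixel, $\iota\le R\le\max\{\iota,3\delta/2\}$. Here $\iota$ records which powers of a single cohomology class vanish. Thus one obstruction determines the rate in the upper half of the interval $[\delta,2\delta]$. This range cannot be enlarged.
\item For pixels on an almost complex manifold with torsion-free homology, $\iota$ is given by an algebraic formula for one pixel. This yields $R(\CP^m)=4m-2\alpha(m)$ for $m\neq3$.
\item A second construction works below $3\delta/2$ and yields $R(\RP^m)=2^{\lceil\log_2(m+1)\rceil}-1$ for all $m$. When $m=2^k-1$, the rate is $m$, whereas networks without pooling need $2m-O(\log m)$ channels.
\item For manifold-valued images, every rate below $\iota$ forces a worst-case mean squared error that no depth, width or receptive field can remove.
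\end{itemize}
The proofs are collected in the Appendix.

\section{Related Works}

Batson et al.\ \cite{batson} and Kvalheim and Sontag \cite{ks} studied topological obstructions to autoencoding a fixed manifold. Guo \cite{guo} predicts convolutional bottleneck widths from the images before training. These works do not determine an optimal rate for nonlinear encoders.

Shift-equivariant embedding has a long history in dynamics. Gutman, Qiao and Tsukamoto \cite{gqt} showed that more than twice the mean dimension suffices for $\Zd^d$-actions with the marker property. Shi \cite{shi} recently proved the analogous theorem for all $\Zd$-actions, using the dimension of Meyerovitch \cite{mey}. The factor two is optimal for the worst system \cite{lt}. Our question is instead the exact value for a given class, with pooling allowed.

In topology, Haefliger \cite{haefliger} and Weber \cite{weber} reduced embedding above $3/2$ times the dimension to the existence of an odd map into a sphere. That existence problem is unsolved even for projective spaces. Atiyah and Hirzebruch \cite{ah} found the lower bound $4m-2\alpha(m)$ for $\CP^m$. Astey \cite{astey} and Davis \cite{davis} used cobordism Euler classes to obtain lower bounds for $\RP^m$. Our obstruction is of this classical kind. What is new is that it becomes \emph{sufficient} under joint encoding. The main outside ingredient is the nilpotence theorem of Devinatz, Hopkins and Smith \cite{dhs}.

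Embedding dimensions are known for products of graphs \cite{mskop} and for various products of low-dimensional manifolds \cite{ars}. We know of no earlier determination of the asymptotic embedding dimension of powers of general projective spaces.

\section{Encoder-Decoder CNNs}

\subsection{Definition}

\subsubsection{Basic architecture}

A signal is a map $x:\Zd^d\to\Rd^{q_0}$. Let $C_L=\{0,\dots,L-1\}^d$. An encoder-decoder CNN (E-D CNN) with total stride $s$ computes
\begin{equation}\label{eq:net}
\zeta[t]=\varphi\big(x|_{st+W}\big)\in\Rd^Q,\qquad
\hat x|_{st+C_s}=\psi\big(\zeta|_{t+W'}\big),\qquad t\in\Zd^d .
\end{equation}
Here $W,W'\subset\Zd^d$ are finite windows containing $0$, and $\varphi,\psi$ are ReLU networks with affine output layers. Any stack of convolution, pooling, unpooling and ReLU layers has this form. Conversely, \eqref{eq:net} can be implemented by a strided convolution, ordinary convolutional layers and a transposed convolution. The \emph{rate} of the network is $Q/s^d$. A network has \emph{no pooling} if $s=1$.

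\subsubsection{E-D CNN with skipped connections}

We count everything that the encoder passes to the decoder. Suppose that the $l$-th branch, including the bottleneck, carries $q_l$ channels at a stride $s_l$ dividing $s$. Grouping these features by cells of side $s$ again gives \eqref{eq:net}, with rate $\sum_l q_l/s_l^d$.

\subsection{Signal classes and the optimal rate}

Let $\Xc$ be a nonempty shift-invariant set of signals, and let $\Xc_L$ be the set of their restrictions to $C_L$. We call $\Xc$ \emph{polyhedral} if each $\Xc_L$ is a polyhedron, by which we mean a finite union of compact convex polytopes. Examples are locally sparse signals with entries in $[-1,1]$, the class $K^{\Zd^d}$ for a polyhedron $K$, and the image of either under a shift-equivariant ReLU generator. Define
\[
R(\Xc)=\inf\{\text{rate of an E-D CNN with }\hat x=x\text{ for all }x\in\Xc\}.
\]

Manifolds are closed, connected, smooth and of positive dimension. For a manifold $M$ we write $R(M)=R(K^{\Zd^d})$, where $K\subset\Rd^{q_0}$ is a smooth triangulation of $M$, and similarly for other invariants. A ``pixel'' may also be a whole patch. Unit vectors known up to sign, such as orientations, form $\RP^m$. Complex unit vectors known up to phase, such as normalized coil sensitivities, form $\CP^m$.

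\section{Theoretical Analysis of E-D CNNs}

\subsection{Links to embedding}

For a polyhedron $K$, let $\emb K$ be the least $Q$ for which there is an injective piecewise linear (PL) map $K\to\Rd^Q$. To obstruct such maps, consider the pairs of nearby points
\[
K_\eta=\{(x,y)\in K^2:0<\|x-y\|_\infty<\eta\}.
\]
A continuous map $F$ on pairs is \emph{odd} if $F(y,x)=-F(x,y)$. An embedding $f$ gives the odd map $f(x)-f(y)$, which has no zero on $K_\eta$.

The swap acts freely on $K_\eta$, so the quotient carries a real line bundle $\lambda$ whose sections are the odd functions. Let
\[
z=c_1(\lambda\otimes\Cd)\in\MU^2(K_\eta/\text{swap})
\]
be the first Chern class in complex cobordism. Set
\[
\ind K=\min\{2j: z^j=0\text{ for some }\eta>0\}.
\]
Since $z^j$ is the Euler class of $2j\lambda$, an odd map $K_\eta\to\Rd^Q\setminus0$ forces $\ind K\le Q+1$.

\begin{proposition}\label{prop:basic}
For every polyhedral class, the limits
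\[
\delta(\Xc)=\lim_{L\to\infty}\frac{\dim\Xc_L}{L^d},\qquad
\iota(\Xc)=\lim_{L\to\infty}\frac{\ind\Xc_L}{L^d}
\]
exist. Moreover, $R(\Xc)=\lim_L\emb(\Xc_L)/L^d$, and $\delta\le\iota\le R\le2\delta$.
\end{proposition}

We write $\rho(K)=\lim_n\emb(K^n)/n$, so that $R(K^{\Zd^d})=\rho(K)$.

\subsection{Role of the skipped connection}

The index involves only nearby points. The following proposition explains why distant points can be ignored. It is an explicit form of a classical device for embedding products; see \cite{brown}.

\begin{proposition}\label{prop:skip}
Let $K\subset\Rd^{q_0}$ be a polyhedron. Then the following hold.

1) If $f:K\to\Rd^Q$ is PL and locally injective, then for small $\theta>0$ and every $n$, the map
\begin{equation}\label{eq:skip}
(x_1,\dots,x_n)\mapsto\Big(f(x_1),\dots,f(x_n),\ \sum_{i=1}^n\theta^ix_i\Big)
\end{equation}
is injective on $K^n$. Hence $\rho(K)\le Q$.

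2) If there is an odd map $K_\eta\to\Rd^Q\setminus0$, then $\rho(K)\le\max\{Q,\frac32\dim K\}$.
\end{proposition}

The map \eqref{eq:skip} consists of a skipped branch at full resolution and one linearly pooled bottleneck. The skipped branch determines each pixel up to finitely many candidates. The bottleneck chooses among them at a vanishing cost per pixel.

\subsection{The optimal rate}

Our main result is a converse to the obstruction $\iota\le R$.

\begin{theorem}[Optimal rate of E-D CNNs]\label{thm:main}
For every polyhedral signal class,
\[
\iota(\Xc)\le R(\Xc)\le\max\Big\{\iota(\Xc),\ \tfrac32\,\delta(\Xc)\Big\}.
\]
In particular, $R=\iota$ if $\iota\ge\frac32\delta$ or if $R>\frac32\delta$.
\end{theorem}

No independence between pixels is assumed. The idea of the proof is to separate two kinds of pairs of signals. Pairs that differ in few blocks are distinguished by a few linear measurements, as in compressed sensing. For pairs that differ in many blocks, each differing block makes the remaining obstruction one order higher. The nilpotence theorem shows that an obstruction of such high order is zero.

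\begin{proposition}\label{prop:lens}
Let $m=3^k$ with $k\ge1$, and let $M=S^{2m+1}/\Zd_3$ be the standard lens space. Then $\delta(M)=\iota(M)=2m+1$ and $R(M)\ge3m$. Hence no smaller constant can replace $\frac32$ in Theorem~\ref{thm:main}.
\end{proposition}

\subsection{Closed forms}

Let $\tau$ be the tangent bundle of $M$. Let $\omega(M)$ be the top degree in which the dual Stiefel--Whitney class $\bar w=w(\tau)^{-1}$ is nonzero. Let $F$ be the formal group law of $\MU$, and put
\[
O=\MU^*[[z]]\big/\big(F(z,z)/z\big).
\]

\begin{theorem}\label{thm:closed}
The following hold.

1) Every manifold satisfies $\iota(M)\ge\dim M+\omega(M)$.

2) Let $M$ be almost complex with torsion-free integral homology. Let $e\in\MU^*(M)\otimes_{\MU^*}O$ be the image of the top Chern class of $\tau\otimes_\Rd\lambda$ over $M\times\RP^\infty$. Then
\[
\iota(M)=2\min\{j: e\text{ divides }z^j\}.
\]

3) Let $\alpha(m)$ be the number of ones in the binary expansion of $m$. Then $\iota(\CP^m)=4m-2\alpha(m)$ for all $m\geq1$, and
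\[
R(\CP^m)=4m-2\alpha(m)\qquad(m\ne3).
\]
\end{theorem}

For example, consider the Klein bottle, which models high-contrast image patches \cite{klein}. It immerses in $\Rd^3$ and has $\omega=1$, so its rate is $3$. Part 3) shows that Stiefel--Whitney classes do not suffice in general. When $m=2^k-1$ they are trivial for $\CP^m$, and yet the rate is close to $2\delta$ for large $k$.

\subsection{Role of pooling}

To go below $\frac32\delta$, we compress the normal bundle directly. For a vector bundle $\xi$ over $B$, let $\xi^{\times n}$ denote the product bundle over $B^n$.

\begin{theorem}\label{thm:bundle}
Let $\xi$ be a complex vector bundle over a finite CW complex $B$, and let $k\ge0$. Suppose that $c_j(\xi)=0$ in $\MU^{2j}(B)$ for all $j>k$. Then $\xi^{\times n}$ is the sum of a trivial bundle and a bundle of complex rank at most $kn+o(n)$.
\end{theorem}

No relation between $k$ and $\dim B$ is required. This lets us treat all real projective spaces.

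\begin{theorem}\label{thm:rp}
For every $m\ge1$,
\[
R(\RP^m)=2^{\lceil\log_2(m+1)\rceil}-1.
\]
If $m=2^k-1$ with $k\ge5$, then $R(\RP^m)=m$, whereas perfect reconstruction without pooling requires at least $2m-2k-1$ channels.
\end{theorem}

This is asymptotically the largest gain that pooling can give on manifold-valued images. Indeed, $2\dim M+1$ channels always suffice without pooling, and no network has rate below $\dim M$.

\subsection{Approximate reconstruction}

The lower bound does not depend on exact reconstruction or on the choice of ReLU.

\begin{proposition}\label{prop:mse}
Let $K\subset\Rd^{q_0}$ be homeomorphic to a manifold $M$, and let $\gamma>0$. There is $c=c(K,\gamma)>0$ with the following property. For every system \eqref{eq:net} of rate at most $\iota(M)-\gamma$, with continuous $\varphi$ and arbitrary $\psi$, some periodic $x\in K^{\Zd^d}$ has mean squared error at least $c$ per pixel.
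\end{proposition}

\section{Discussion and Conclusion}

We have identified the number of features per pixel that an E-D CNN must transmit whenever this number exceeds $\frac32\delta$. We have also computed it for sign-ambiguous and phase-ambiguous pixels. The analysis gives pooling a precise geometric role: some obstructions to embedding a single pixel disappear when pixels are encoded together, while those recorded by $\iota$ persist at every stride.

Some questions are left open. For a general class with $\iota<\frac32\delta$, we only place $R$ in $[\iota,\frac32\delta]$. For $\CP^3$ this gives $8\le R\le9$. Proposition~\ref{prop:lens} shows that a full answer in this range needs further obstructions. Also, our upper bounds are existence results. They give no useful bound on the stride, the hidden width or the conditioning of the network, and they do not address training.

\appendix

\section{Basic Definitions and Lemmas}\label{ap:basic}

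We use the standard properties of $\MU$ \cite{ravenel}. Its coefficient ring is a polynomial ring over $\Zd$. Complex bundles have Thom isomorphisms and Chern classes. The first Chern class of a tensor product of line bundles is given by $F(x,y)=x+y+a_{11}xy+\cdots$, with $a_{11}\not\equiv0$ modulo $2$. We have $\MU^*(\RP^\infty)=\MU^*[[z]]/F(z,z)$, and $z$ maps to $w_1(\lambda)^2$ in mod $2$ cohomology. Since $2z\in(z^2)$, the class $z$ of a real line bundle over a finite complex is killed by a power of $2$.

We work with local systems of spectra over a space $B$, that is, functors from $B$ to the $\infty$-category of spectra. All colimits are homotopy colimits. The sphere spectrum is $\Sp$, and $\Gamma$ denotes the spectrum of global sections. If $B$ is a finite complex, then $\Gamma$ commutes with smashing with a fixed spectrum and lowers connectivity by at most $\dim B$.

For a fibration $E\to B$, let $E_+$ denote its fiberwise suspension spectrum. Its \emph{stable Euler class} is the map
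\[
\Sp\to\cof(E_+\to\Sp),
\]
regarded as an element of $\pi_0\Gamma$ of the target. For a vector bundle we use its sphere bundle. The class is multiplicative under fiberwise joins, and hence under direct sums.

A map is \emph{$\MU$-null} if it becomes null after smashing with $\MU$. An element in the image of a composite of $r$ such maps has Adams--Novikov filtration at least $r$.

We use four published results.
\begin{itemize}
\item[(W)] \cite{weber} Let $P$ be a polyhedron with $2Q\ge3(\dim P+1)$. If there is an odd map from the pairs of distinct points of $P$ to $\Rd^Q\setminus0$, then $\emb P\le Q$.
\item[(H)] \cite{hirsch,munkres} If $\tau\oplus\nu$ is stably trivial for a real bundle $\nu$ of rank $k\ge1$ over $M$, then $M$ immerses in $\Rd^{\dim M+k}$. A smooth triangulation of $M$ then has a locally injective PL map to the same space.
\item[(E)] \cite[Section 3]{kw} A fibration with $b$-connected fibers over a complex of dimension at most $2b$ has a section if its stable Euler class vanishes.
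\item[(N)] For each prime $p$ there is a function $f_p(D)=o(D)$ with the following property. For every connective $p$-local spectrum $Y$ and every $i\le D$, each element of $\pi_iY$ of Adams--Novikov filtration at least $f_p(D)$ is zero. This form of the nilpotence theorem \cite{dhs} is due to Hopkins and Smith; see \cite{mathew} and \cite[Appendix B]{bhs}.
\end{itemize}

Given maps $\phi_i:A_i\to B_i$ of local systems, $1\le i\le n$, define
\[
P_j=\operatorname*{colim}_{I\subset\{1,\dots,n\},\ |I|\ge j}\ \bigwedge_{i\in I}A_i\wedge\bigwedge_{i\notin I}B_i ,
\]
where the subsets are ordered by reverse inclusion. Thus $P_j=\bigwedge_iB_i$ for $j\le0$, and $P_j=0$ for $j>n$. There are natural maps $P_j\to P_{j-1}$.

If the $\phi_i$ are induced by inclusions of open sets, then $P_j$ is the suspension spectrum of the set of points with at least $j$ coordinates in those open sets. Indeed, the diagram is then an open cover of this set that is closed under intersections.

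\begin{lemma}\label{lem:filt}
The following hold, with the hypotheses understood in $\MU$-modules.

1) If each $\MU\wedge\phi_i$ is null, then $P_j\to P_{j-1}$ is $\MU$-null for $j\ge1$.

2) If each $\MU\wedge\phi_i$ has a section, then $\cof(P_j\to P_0)\to\cof(P_{j-1}\to P_0)$ is $\MU$-null for $1\le j\le n+1$.
\end{lemma}

\begin{proof}
Extension of scalars to $\MU$ preserves smash products and colimits, so we work in $\MU$-modules. The construction is additive in each $\phi_i$.

First suppose that one of the maps, say $\phi_1$, has the form $A\to0$. Let $P'$ denote the construction for the other maps. Splitting the diagram according to whether $1\in I$ shows that $P_j$ is the pushout of
\[
A\wedge P'_{j-1}\longleftarrow A\wedge P'_j\longrightarrow0 .
\]
Hence $P_j=A\wedge(P'_{j-1}/P'_j)$. The map $P'_{j-1}/P'_j\to P'_{j-2}/P'_{j-1}$ factors through $P'_{j-1}/P'_{j-1}=0$. So every map $P_j\to P_{j-1}$ is null, and also $P_0=0$.

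In case 1), each $\phi_i$ is the sum of $A_i\to0$ and $0\to B_i$. The only summand not covered by the previous paragraph uses $0\to B_i$ for all $i$. It has $P_j=0$ for $j\ge1$.

In case 2), each $\phi_i$ is the sum of a map to $0$ and an identity. The summand that uses only identities has $\cof(P_j\to P_0)=0$ for $j\le n$. In each other summand this cofiber is $\Sigma P_j$, and the transition maps are null.
\end{proof}

\section{Proof of Proposition~\ref{prop:basic}}

Each of $\dim$, $\emb$ and $\ind$ is monotone under PL embeddings and subadditive under products. Only the subadditivity of $\ind$ needs comment. The space $(K\times K')_\eta$ is the union of two invariant open sets, which map equivariantly to $K_\eta$ and $K'_\eta$. If $z^j$ vanishes on the first and $z^{j'}$ on the second, then $z^{j+j'}$ vanishes on the union.

For $L\ge l$, the cube $C_L$ is a union of $\lceil L/l\rceil^d$ translates of $C_l$. Hence $\Xc_L$ embeds in that power of $\Xc_l$. It follows that all three normalized limits exist and equal the corresponding infima.

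A PL embedding of $\Xc_L$ and its inverse extend to PL maps of the ambient spaces with finitely many pieces. Such maps are ReLU networks \cite{arora}. Applying them block by block gives $R\le\emb(\Xc_L)/L^d$.

Conversely, take a network with perfect reconstruction, and let $L$ be a multiple of $s$. The features whose windows lie in $C_L$ consist of at most $Q(L/s)^d$ numbers. They determine all but $O(L^{d-1})$ pixels of $C_L$. Appending those pixels gives a PL embedding of $\Xc_L$. This proves the formula for $R$.

Finally, let $D=\dim K\ge1$. We have $\ind K\le\emb K+1$, and $\emb K\le2D+1$ by general position. Antipodal pairs in a small ball in $K$ give a map $\RP^{D-1}\to K_\eta/\text{swap}$. Under it, the mod $2$ reduction of $z^j$ pulls back to a nonzero class when $2j<D$. Thus $\ind K\ge D$. The case $D=0$ is immediate. \qed

\section{Proof of Proposition~\ref{prop:skip}}

In case 1), compactness gives $\eta>0$ such that $f(x)\ne f(y)$ on $K_\eta$. In both cases choose $\theta\in(0,1)$ with $\frac{\theta}{1-\theta}\operatorname{diam}K<\eta$. Suppose that $x\ne y$ in $K^n$ and that no pair $(x_i,y_i)$ lies in $K_\eta$. The first nonzero term of $\sum_i\theta^i(x_i-y_i)$ is then larger than all later terms together, so the sum is nonzero. This proves 1).

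For 2), normalize the given odd map to have unit length, multiply it by $t(\eta-t)$ with $t=\|x-y\|_\infty$, and extend it by zero. The result is an odd map $G$ on $K^2$ that is nonzero exactly on $K_\eta$. The odd map
\[
\Big(G(x_1,y_1),\dots,G(x_n,y_n),\ \sum_i\theta^i(x_i-y_i)\Big)
\]
has no zero with $x\ne y$. By (W),
\[
\emb(K^n)\le\max\big\{Qn+q_0,\ \lceil\tfrac32(n\dim K+1)\rceil\big\}.
\]
Divide by $n$ and let $n\to\infty$. \qed

\section{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:odd}
Let $K\subset\Rd^a$ be a polyhedron of dimension $D\ge1$. Let $q=\ind K$, attained at $\eta$. For every $\epsilon\in(0,1)$ and all large $n$, there is an odd map
\[
(K^n)_\eta\to\Rd^{qn+a\lceil\epsilon n\rceil}\setminus0 .
\]
\end{lemma}

\begin{proof}
Put $r=\lceil\epsilon n\rceil$ and $U=\{(x,y)\in K^2:\|x-y\|_\infty<\eta\}$. Define two invariant open subsets of $U^n$:
\begin{align*}
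V&=\{x_i\ne y_i\text{ for at least $r$ indices }i\},\\
V'&=\Big\{\textstyle\sum_{i=1}^n i^l(x_i-y_i)\ne0\text{ for some }0\le l<r\Big\}.
\end{align*}
By the Vandermonde determinant, $V'$ contains every pair that differs in at least one and at most $r$ coordinates. Hence $(K^n)_\eta=V\cup V'$. The quotients of these three spaces by the swap are semialgebraic of dimension at most $2Dn$. They therefore have the homotopy types of finite complexes of at most that dimension.

We claim that the stable Euler class of $qn\lambda$ vanishes on $V/\text{swap}$ for large $n$. Work with local systems over $\RP^\infty$, that is, spectra with a Borel $\Zd_2$-action. Let $\sigma$ be the sign representation, and let $J$ be the fiber of $\Sp\to\MU$, with trivial action. Consider
\[
(K_\eta)_+\wedge S^{-q\sigma}\xrightarrow{\ \phi\ }U_+\wedge S^{-q\sigma}\xrightarrow{\ b\ }\Sp .
\]
Here $\phi$ is the inclusion, and $b$ collapses $U$ and applies the Euler class of $q\sigma$. The homotopy orbits of the first spectrum form the Thom spectrum of $-q\lambda$ over $K_\eta/\text{swap}$. Under the Thom isomorphism, the composite of $b\phi$ with $\Sp\to\MU$ is $z^{q/2}=0$. Thus $b\phi$ lifts to $J$, and we obtain a map from the arrow $\phi$ to the arrow $J\to\Sp$.

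Apply $P_r$ to $n$ copies of these arrows. The map
\[
V_+\wedge S^{-qn\sigma}=P_r(\phi,\dots,\phi)\longrightarrow\Sp
\]
represents the Euler class in question. It factors through
\[
P_r(J\to\Sp,\dots,J\to\Sp)\longrightarrow\Sp,
\]
which is a composite of $r$ $\MU$-null maps by Lemma~\ref{lem:filt}. All these latter spectra have trivial action. So the Euler class is a map $T\to\Sp$ of filtration at least $r$, where $T$ is the Thom spectrum of $-qn\lambda$ over $V/\text{swap}$.

The spectrum $T$ is finite of dimension at most $2Dn$. By duality, the class lies in $\pi_{2Dn}$ of a connective spectrum. For large $n$ we have $r\ge f_2(2Dn)$, so it vanishes $2$-locally by (N). It also vanishes after inverting $2$. Indeed, the Euler class of $\lambda$ factors through the Thom spectrum of $-\lambda$ over $\RP^\infty$, whose homology is $2$-torsion. This proves the claim.

On $V'/\text{swap}$, the sums defining $V'$ give a nowhere zero section of $ar\lambda$. The product of two classes that vanish on the two members of an open cover is zero. Hence the stable Euler class of $Q\lambda$, with $Q=qn+ar$, vanishes on $(K^n)_\eta/\text{swap}$.

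The fiber $S^{Q-1}$ is $(Q-2)$-connected. Since $q\ge D$, we have $2Dn\le2(Q-2)$ for large $n$. By (E), the sphere bundle has a section, which is the required odd map.
\end{proof}

\subsection{Proof}

Apply Proposition~\ref{prop:skip} to $K^n$ and the map of Lemma~\ref{lem:odd}. This gives
\[
n\rho(K)=\rho(K^n)\le\max\{qn+a\lceil\epsilon n\rceil,\ \tfrac32Dn\}.
\]
Letting $n\to\infty$ and then $\epsilon\to0$, we obtain
\[
\rho(K)\le\max\{\ind K,\tfrac32\dim K\}.
\]
This also holds for finite $K$, where $\rho(K)=0$. Since $\Xc_{nL}$ embeds in $(\Xc_L)^{n^d}$, we have $R(\Xc)\le\rho(\Xc_L)/L^d$. Take $K=\Xc_L$ and let $L\to\infty$. The lower bound is in Proposition~\ref{prop:basic}. \qed

\section{Proof of Proposition~\ref{prop:lens}}\label{ap:lens}

We begin with a fact about any manifold $M$. The map $v\mapsto(\exp v,\exp(-v))$ identifies small disc bundles of $\tau$ with a basis of neighborhoods of the diagonal. Consequently,
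\begin{equation}\label{eq:proj}
\ind(M^n)=\min\{2j:z^j=0\text{ on }\mathbb P_n\},
\end{equation}
where $\mathbb P_n$ is the real projective bundle of $\tau^{\times n}$.

Now let $M$ be the lens space, and put $D=2m+1$. The cover $(S^D)^n\to M^n$ induces a cover $\pi$ of $\mathbb P_n$ of degree $3^n$. By (H), $(S^D)^n$ immerses in $\Rd^{Dn+1}$, so $\pi^*z^j=0$ when $2j\ge Dn+1$. The transfer gives $\pi_!(1)z^j=0$. The class $\pi_!(1)$ is $3^n$ plus a nilpotent element, and $z$ is killed by a power of $2$. Therefore $z^j=0$, and $\iota(M)=D$.

Suppose that $M^n$ has a PL embedding in $\Rd^Q$, with regular neighborhood $N$. By Spanier--Whitehead and Atiyah duality \cite{atiyah}, the space $N/\partial N$ is stably the Thom spectrum of $\Rd^Q-\tau^{\times n}$. Its mod $3$ Thom class $u$ has degree $Q-Dn$.

Stably, $\tau$ is the sum of $m+1$ copies of a complex line bundle whose mod $3$ Chern class $x$ satisfies $x^m\ne0=x^{m+1}$. Since $m$ is a power of $3$, the total Steenrod power is
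\[
\mathcal P(u)=u\prod_{i=1}^n(1+x_i^2)^{-m-1}=u\prod_{i=1}^n(1+x_i^2)^{-1}.
\]
Thus $\mathcal P^{n(m-1)/2}u=\pm u\prod_ix_i^{m-1}\ne0$. In the cohomology of a space, $\mathcal P^j$ vanishes on classes of degree less than $2j$. Hence $Q-Dn\ge n(m-1)$, that is, $Q\ge3mn$. \qed

\section{Proof of Theorem~\ref{thm:closed}}

1) Let $D=\dim M$ and $w=w_1(\lambda)$. Integration along the fibers of $\mathbb P_n$ sends $w^{Dn-1+i}$ to $\bar w_i(M^n)$. This is nonzero for $i=n\omega(M)$ by the K\"unneth formula. Since $z$ reduces to $w^2$, \eqref{eq:proj} gives $\ind(M^n)\ge n(D+\omega(M))$.

\medskip
2) The series $F(z,z)/z$ has constant term $2$. It follows that $z$ is not a zero divisor in $O$ and that $O/z=\MU^*/2$ is a domain. The kernel of $\MU^*(\RP^\infty)\to O$ is killed by $z$.

By the homology assumption, $\MU^*(M)$ is a finite free $\MU^*$-module, and the K\"unneth formula holds for $M^n\times\RP^\infty$. The sphere bundle of $\tau^{\times n}\otimes\lambda$ over this space is homotopy equivalent to $\mathbb P_n$. Let $e_i$ be the top Chern class of its $i$-th summand. By the Gysin sequence, $z^h$ vanishes on $\mathbb P_n$ exactly when $e_1\cdots e_n$ divides $z^h$ in $\MU^*(M^n\times\RP^\infty)$.

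The class $e$ is $z^{D/2}$ plus a nilpotent element, so it divides a power of $z$. Write $z^j=eu$ over $O$, with $j$ minimal. Restriction to a point shows that $j\ge1$. By minimality, $u$ is nonzero modulo $z$.

Lifting $u$ to $\tilde u\in\MU^*(M\times\RP^\infty)$ gives $ze\tilde u=z^{j+1}$. Using this once in each factor gives
\[
z\prod_{i=1}^ne_i\tilde u_i=z^{jn+1}.
\]
Hence $\ind(M^n)\le2jn+2$.

Conversely, suppose that $z^h=e_1\cdots e_n\,g$ with $h<jn$. Over $O$, the product $e_1\cdots e_n$ divides a power of $z$, so it can be cancelled. We obtain $u_1\cdots u_n=z^{jn-h}g$. Modulo $z$, this says that a tensor power of a nonzero vector in a free module over a domain is zero, which is impossible. Thus $\ind(M^n)\ge2jn$, and $\iota(M)=2j$.

\medskip
3) Write $\MU^*(\CP^m)=\MU^*[x]/(x^{m+1})$, and put $y=F(x,z)-z$. This is $x$ times a unit. So $y^{m+1}=0$, and $1,y,\dots,y^m$ is a basis over $O$. The bundle $\tau\oplus\Cd$ is the sum of $m+1$ hyperplane bundles, so $ze=(z+y)^{m+1}$. The binomial series gives
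\begin{equation}\label{eq:binom}
e\cdot\sum_{k=0}^m(-1)^k\binom{m+k}{k}z^{m-k}y^k=z^{2m}.
\end{equation}

In $O$ we have $2=-a_{11}z+\cdots$, so $2$ is divisible by $z$ exactly once. By Kummer's formula, the coefficient of $y^k$ in the sum is divisible by $z$ exactly
\[
m-k+\alpha(m)+\alpha(k)-\alpha(m+k)
\]
times. Since $m+k=2k+(m-k)$, we have $\alpha(m+k)\le\alpha(k)+m-k$. The displayed number is therefore at least $\alpha(m)$, with equality at $k=m$.

Cancelling $z^{\alpha(m)}$ in \eqref{eq:binom} gives $eu=z^{2m-\alpha(m)}$, with $u$ nonzero modulo $z$. Since $e$ is not a zero divisor, this exponent is minimal. By 2), $\iota(\CP^m)=4m-2\alpha(m)$.

This value is at least $3m=\frac32\dim\CP^m$ unless $m\in\{1,3\}$, so Theorem~\ref{thm:main} applies. For $m=1$, every power of $S^2$ immerses in codimension one, and Proposition~\ref{prop:skip} gives $R=2$. \qed

\section{Proof of Theorem~\ref{thm:bundle}}

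Let $\xi$ have rank $k+t$. We may assume that $t\ge1$, that $B$ is connected, and that $D=\dim B\ge1$. Let $H=\operatorname{Hom}(\Cd^t,\xi)$, and let $E\subset H$ be the open subbundle of injective maps. Over $B^n$, consider the fiber bundle
\[
Z_r=\{(A_1,\dots,A_n)\in H^{\times n}:\text{at most $r$ of the $A_i$ fail to be injective}\}.
\]
We will find a section of $Z_r$ with $r=o(n)$ and then repair the failures with an erasure code.

\begin{lemma}\label{lem:stable}
For every $\epsilon\in(0,1)$ and all large $n$, the stable Euler class of $Z_{\lceil\epsilon n\rceil}$ vanishes.
\end{lemma}

\begin{proof}
Let $E_l\to B$ be the bundle of orthonormal $l$-frames in $\xi$, so that $E_0=B$ and $E_t\simeq E$. For $l<t$, the map $E_{l+1}\to E_l$ is the sphere bundle of a complex bundle. Its top Chern class is the pullback of $c_{k+t-l}(\xi)$, which is zero. By the Thom isomorphism, $\MU\wedge(E_{l+1})_+\to\MU$ has a section as a map of local systems of $\MU$-modules over $E_l$. Push these sections forward to $B$ by taking fiberwise colimits, and compose them. This shows that $\phi:E_+\to H_+\simeq\Sp$ has a module section after smashing with $\MU$.

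Apply Lemma~\ref{lem:filt} to the $n$ pullbacks of $\phi$ to $B^n$. Here $P_{n-r}=(Z_r)_+$. Put $Y_r=\cof(P_{n-r}\to\Sp)$. The Euler class of $Z_r$ is the composite
\[
\Sp=Y_{-1}\to Y_0\to\cdots\to Y_r
\]
of $r+1$ $\MU$-null maps. The spectrum $\Gamma Y_r$ is $(-Dn)$-connective. Let $r=\lceil\epsilon n\rceil$. By (N), for each fixed prime $p$, the class vanishes $p$-locally once $n$ is large.

Only finitely many primes need this argument. The Euler class of $E$ vanishes after smashing with $\MU$, hence rationally, so it has finite order. At a prime not dividing this order, $\phi$ has a $p$-local section. Then so does $P_n\to\Sp$, and the Euler class of every $Z_r$ vanishes $p$-locally for every $n$. For large $n$, the class therefore vanishes at all primes, and so it is zero.
\end{proof}

We cannot apply (E) directly, because the fibers of $Z_r$ need not be highly enough connected. Instead, we extend a section over skeleta whose dimension doubles at each step.

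\begin{lemma}\label{lem:double}
Suppose that the stable Euler class of $Z_r$ vanishes. If $Z_u$ has a section over the $b$-skeleton of $B^n$, where $b\ge1$, then $Z_{u+r+1}$ has a section over the $2b$-skeleton.
\end{lemma}

\begin{proof}
Replace the inclusion of the $b$-skeleton by a fibration $Z'\to B^n$. Its fibers are $(b-1)$-connected, and the given section yields a map $Z'\to Z_u$ over $B^n$. The fiberwise join $Z'*Z_r$ has $b$-connected fibers. Its stable Euler class vanishes by multiplicativity. By (E), it has a section over the $2b$-skeleton. Hence so does $Z_u*Z_r$.

It remains to map $Z_u*Z_r$ to $Z_{u+r+1}$. For $\theta\in[0,1]$, let
\[
\mu_i(\theta)=\min\{1,\max\{0,n\theta-i+1\}\}.
\]
Send $(A,A',\theta)$ to the tuple with entries $(1-\mu_i(\theta))A_i+\mu_i(\theta)A_i'$. This tuple equals $A$ at $\theta=0$ and $A'$ at $\theta=1$, so the map is defined on the join. At most one $\mu_i(\theta)$ lies strictly between $0$ and $1$. Thus at most $u+r+1$ entries fail to be injective.
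\end{proof}

Switching one coordinate at a time is the device behind the Alexander--Whitney diagonal and the covers of Kolmogorov and Ostrand \cite{ostrand}.

\subsection{Proof}

Fix $\epsilon\in(0,1)$, let $n$ be large, and put $r=\lceil\epsilon n\rceil$. Choose a section of the vector bundle $H$ that is injective at each vertex of $B$. A product cell of dimension at most $r$ has at least $n-r$ factors that are vertices. So the $n$-fold product of this section is a section of $Z_r$ over the $r$-skeleton.

By Lemma~\ref{lem:stable}, we may apply Lemma~\ref{lem:double} $T=\lceil\log_2(D/\epsilon)\rceil$ times. Since $2^Tr\ge Dn$, this gives a global section $(A_1,\dots,A_n)$ of $Z_u$, where $u=r+T(r+1)$. As $n\to\infty$, the ratio $u/n$ tends to $\epsilon(T+1)$, which tends to $0$ with $\epsilon$. In particular, we may assume $u<n$.

Consider the Reed--Solomon code
\[
\mathcal C=\Big\{(v_1,\dots,v_n)\in(\Cd^t)^n:\ \textstyle\sum_ii^lv_i=0\text{ for }0\le l<u\Big\}.
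\]
It has dimension $t(n-u)$, and each nonzero element has more than $u$ nonzero entries. Therefore $(v_i)\mapsto(A_iv_i)$ is injective on $\mathcal C$ at every point of $B^n$. Its image is a trivial subbundle of $\xi^{\times n}$, and the complement has rank $kn+tu$. \qed

\section{Proof of Theorem~\ref{thm:rp}}

Let $k=\lceil\log_2(m+1)\rceil$ and $h=2^k-m-1$, so that $0\le h<m$. Let $\ell$ be the tautological line bundle over $M=\RP^m$. Since $\tau\oplus\Rd=(m+1)\ell$, we have $\bar w=(1+w_1(\ell))^h$. Thus $\omega(M)=h$, and Theorem~\ref{thm:closed} gives $R\ge\iota\ge2^k-1$.

For the upper bound, choose a complex bundle $\xi$ such that $\xi\oplus2^{k-1}(\ell\otimes\Cd)$ is trivial. Then $\tau\oplus h\ell\oplus\xi$ is stably trivial as a real bundle. Let $y=c_1(\ell\otimes\Cd)$. We have $y^{2^{k-1}}=0$ for dimensional reasons, and $2^ay=0$ for some $a\ge1$.

The total Chern class of $\xi$ is $(1+y)^{-2^{k-1}}$. Its coefficients in degrees $0<j<2^{k-1}$ are even. So every $c_j(\xi)$ with $j>0$ is a multiple of $2y$, and an external product of $a$ such classes is zero. By the Whitney sum formula,
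\[
c_j(\xi^{\times n})=0\qquad\text{for all }j>k_0:=a2^{k-1}.
\]
The number $k_0$ does not depend on $n$.

Fix $n$, and apply Theorem~\ref{thm:bundle} to $\xi^{\times n}$. For large $N$, the bundle $\xi^{\times nN}$ is stably equivalent to a bundle of complex rank $(k_0+1)N$. By (H), $M^{nN}$ immerses in Euclidean space of dimension $(m+h)nN+2(k_0+1)N$. Proposition~\ref{prop:skip}, applied to $M^{nN}$, gives
\[
R(M)\le2^k-1+\frac{2(k_0+1)}{n}.
\]
Letting $n\to\infty$ proves the formula.

Finally, let $m=2^k-1$ with $k\ge5$. A network without pooling maps constant signals to constant features. Perfect reconstruction with $Q$ channels therefore gives a topological embedding $\RP^m\to\Rd^Q$. Suppose that $Q\le Q_0:=2m-2k-2$. Since $2Q_0\ge3(m+1)$, Haefliger's theorem \cite{haefliger} then gives a smooth embedding in $\Rd^{Q_0}$. But James \cite{james} proved that $\RP^{2^k-1}$ does not immerse in $\Rd^{Q_0}$. \qed

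\section{Proof of Proposition~\ref{prop:mse}}

Identify $K$ with $M$. Restrict the encoder to $L$-periodic signals, where $L$ is a large multiple of $s$, and put $n=L^d$. This gives a continuous map $\mathcal E:M^n\to\Rd^{Q'}$ with $Q'\le(\iota-\gamma)n$.

Embed $\tau$ isometrically in a trivial bundle $M\times\Rd^a$. By Kashin's theorem \cite{kashin}, there is $\beta=\beta(a,\gamma)>0$ such that, for large $n$, some linear map $A:(\Rd^a)^n\to\Rd^{\lfloor\gamma n/2\rfloor}$ satisfies
\[
\sum_i|v_i|\ge\beta\sqrt n\,\Big(\sum_i|v_i|^2\Big)^{1/2}\qquad\text{for all }v\in\ker A.
\]

Fix $\varrho>0$ smaller than half the injectivity radius of $M$. For $v\in\tau^{\times n}$ with $\sum_i|v_i|^2=n$, let $\hat v_i$ be the projection of $v_i$ onto the ball of radius $\varrho$. Put $x_i^\pm=\exp(\pm\hat v_i)$. The map
\[
v\mapsto\big(\mathcal E(x^+)-\mathcal E(x^-),\ Av\big)
\]
is odd and has at most $(\iota-\gamma/2)n$ components. By subadditivity, $\ind(M^n)\ge\iota n$. So \eqref{eq:proj} shows that the map has a zero when $n$ is large.

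At this zero, $\sum_i|v_i|\ge\beta n$. By the Cauchy--Schwarz inequality, at least $\beta^2n/4$ indices have $|v_i|\ge\beta/2$. For these indices, compactness gives $|x_i^+-x_i^-|\ge c_0$, where $c_0>0$ depends only on $K$ and $\beta$. The decoder returns the same output for $x^+$ and $x^-$. Hence one of them has mean squared error at least $\beta^2c_0^2/16$. \qed

\end{document}
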